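\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of the asymptotic expansion of the information processing capacity, with a correction for test data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information processing capacity (IPC) measures how well a reservoir computer reproduces a target time series.
Saito expanded the training and the test IPC, and their means and variances, to order $1/T$ in the data length $T$.
We give a short proof that treats training and test data in one calculation.
We keep his assumptions: time-independent means and covariances, finite long-run covariances, central limit theorems, linearly independent nodes, and comparable training and test lengths.
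They suffice for both expansions in probability and for the mean and variance of the training IPC.
They do not suffice for the mean and variance of the test IPC, since its mean can be $-\infty$ even for bounded independent data.
We prove these two formulas with test values below $-1$ replaced by $0$, and give a necessary and sufficient tail condition for them to hold without the replacement.
\end{abstract}

\section{Introduction}
Reservoir computing (RC) learns a map between time series by driving a fixed dynamical system with the input and fitting a linear readout~\cite{jaeger,tanaka}.
The fraction of the target power that the readout reproduces is the information processing capacity (IPC)~\cite{dambre,kubota}.
One wants its limit for infinitely long data, but every measurement uses a finite length $T$ and is generally biased.

Saito~\cite{saito} obtained the training and the test IPC to order $1/T$ for time-correlated data, and used their means to extrapolate to $T=\infty$.
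His derivation expands the normal equation, the training error, and the test error in turn, and then expands the two ratios.
The means and variances are found by taking expectations, without a bound on the expectations of the $o_p(1/T)$ remainders.
Ramachandran and Massar~\cite{ramachandran} derived the training bias for independent samples and a known target power, by expanding the inverse Gram matrix to second order and averaging term by term.
Kotoku et al.~\cite[Appendix D]{kotoku} reviewed this bias for independent samples and also treated a train/test split.
For the closely related coefficient $R^2$, asymptotic normality with dependent data is treated in Ref.~\cite{dedecker}.

In this paper, we derive Saito's formulas from one identity that is valid on both data sets.
Under his assumptions, listed in Section 3.1, a single remainder estimate gives both expansions in probability, the training mean and variance, and the test mean and variance after values below $-1$ are replaced by $0$.
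Without this replacement the last two formulas are false in general.
We give a counterexample and the exact tail condition under which they hold.

The tools are classical.
The auxiliary variable $h_t$ below is the usual linearization of a ratio estimator~\cite[Chapter 6]{cochran}, and the nodes are orthonormalized as in Ref.~\cite{ramachandran}.
Expanding on a typical event and using boundedness elsewhere goes back to Cram\'er~\cite[Section 27.7]{cramer}.
The trace term in the result is that of Takeuchi's information criterion~\cite{takeuchi}.
Our contribution is the common treatment of the two data sets, together with the observation that the central limit theorems (CLTs) assumed in Ref.~\cite{saito} already control the remainder.

Section 2 fixes the notation for RC and the IPC.
Section 3 contains the whole proof, followed by some remarks.
Section 4 presents one model that satisfies the tail condition and one that violates it.
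Section 5 is a summary.

\section{Review of RC and the IPC}
A reservoir is driven by a random input $(U_t)_{t\in\mathbb{Z}}$.
Its node vector $x_t\in\mathbb{R}^{d}$ and the target $\hat y_t\in\mathbb{R}^{d'}$ are functions of $(U_s)_{s\le t}$.
A bias is included by making one component of $x_t$ equal to $1$.
For a readout $w\in\mathbb{R}^{d\times d'}$, the squared error and the target power are
\begin{align}
 l_t(w)=|\hat y_t-w^\top x_t|^2, \qquad \mu_t=|\hat y_t|^2 .
\end{align}
Here and below, $a\cdot b=\Tr(a^\top b)$ and $|a|^2=a\cdot a$ for vectors and matrices.

The training times are $A=\{1,\dots,T\}$ and the test times are $A'=\{T+1,\dots,T+T'\}$.
The letter $B$ stands for either block, $n$ for its length, and $\bar a_B=n^{-1}\sum_{t\in B}a_t$ for the average of a sequence over it.
Let $w_T$ be any measurable choice of a minimizer of $\bar l_A(w)$, and put
\begin{align}
 C_B=1-\frac{\bar l_B(w_T)}{\bar\mu_B},
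\end{align}
with $C_B=0$ if $\bar\mu_B=0$.
Then $C_A$ is the training IPC and $C_{A'}$ is the test IPC, written $C_T$ and $C'_{T,T'}$ in Ref.~\cite{saito}.
Both are at most $1$.
Comparing $w_T$ with $w=0$ shows that $C_A\ge0$, whereas $C_{A'}$ has no general lower bound.
We therefore also use
\begin{align}
 \wt C_B=C_B\,\mathbf{1}\{C_B\ge-1\}\in[-1,1].
\end{align}
Note that $\wt C_A=C_A$.

\section{Proof of the asymptotic expansion}
\subsection{Expansion of the training and the test IPC}
We use the following assumptions of Ref.~\cite{saito}.
As there, they are imposed for general $w$.
We write $\Gamma(a,b)=\sum_{k\ge0}\Cov(a_0,b_k)+\sum_{k\ge1}\Cov(a_0,b_{-k})$ for the long-run covariance.
\begin{itemize}
\item[(A1)] The sequences $(l_t(w),\mu_t)$ and $\nabla l_t(w)$ have finite second moments, constant means, and covariances that depend only on the lag.
The following series converge:
\[
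 V_{l}(w)=\Gamma(l(w),l(w)),\quad V_\mu=\Gamma(\mu,\mu),\quad C_{l,\mu}(w)=\Gamma(l(w),\mu),\quad
 I_\infty(w)=\tfrac14\Gamma(\nabla l(w),\nabla l(w)).
\]
\item[(A2)] The centered sums over $A$ of $l_t(w)$, $\mu_t$, and $\frac12\nabla l_t(w)$, divided by $\sqrt T$, converge in distribution to ${\cal N}(0,V_l(w))$, ${\cal N}(0,V_\mu)$, and ${\cal N}(0,I_\infty(w))$, respectively.\footnote{The factor $\frac12$ matches the $\frac14$ in $I_\infty$. In Ref.~\cite{saito} it is omitted from the displayed CLT and included when that CLT is applied.}
\item[(A3)] The nodes are linearly independent, that is, $J=\E[x_tx_t^\top]$ is invertible, and $\mu_0=\E[\mu_t]>0$.
The lengths are comparable: $T'/T$ and $T/T'$ stay bounded as $T\to\infty$.
\end{itemize}
Let $w_0$ minimize $\E[l_t(w)]$, let $l_0$ be the minimum, and let $C_0=1-l_0/\mu_0\in[0,1]$ be the true IPC.
The residual $e_t=\hat y_t-w_0^\top x_t$ satisfies $\E[x_te_t^\top]=0$.
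Omitting the argument $w_0$, and letting $J$ act on readouts by left multiplication, we define
\begin{gather}
 \beta=\frac{C_{l,\mu}}{\mu_0^2}-\frac{l_0V_\mu}{\mu_0^3},\qquad
 \kappa=\frac{\Tr(I_\infty J^{-1})}{\mu_0},\qquad
 \sigma^2=\frac{V_l}{\mu_0^2}+\frac{l_0^2V_\mu}{\mu_0^4}-\frac{2l_0C_{l,\mu}}{\mu_0^3},
 \label{eq:coefficients}\\
 \xi_B=-(nJ)^{-1/2}\sum_{t\in B}x_te_t^\top,\qquad
 G_B=\frac{2\,\xi_A\cdot\xi_B}{\sqrt{Tn}}-\frac{|\xi_A|^2}{T}.
\end{gather}

Replace $x_t$ by $J^{-1/2}x_t$, $\hat y_t$ by $\hat y_t/\sqrt{\mu_0}$, and $w$ by $J^{1/2}w/\sqrt{\mu_0}$.
This preserves the IPCs and $\beta,\kappa,\sigma^2$, and divides $\bar l_B$, $\bar\mu_B$, and $G_B$ by $\mu_0$.
We may thus assume $J=\mathrm{Id}$ and $\mu_0=1$.
The four sequences
\begin{align}
 z_t=\mu_t-1,\qquad h_t=l_0\mu_t-l_t(w_0),\qquad g_t=x_te_t^\top,\qquad D_t=x_tx_t^\top-\mathrm{Id}
 \label{eq:centered}
\end{align}
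then have mean zero, and $G_B=2\bar g_A\cdot\bar g_B-|\bar g_A|^2$.
Let $\rho$ be the largest norm among their averages over $A$ and $A'$.

\medskip
First, we expand the IPC. This step is deterministic.
With $v=w_T-w_0$, the normal equation and the error on either block are exactly
\begin{align}
 v=\bar g_A-\bar D_Av,\qquad
 \bar l_B(w_T)=\bar l_B(w_0)-2v\cdot\bar g_B+|v|^2+v\cdot\bar D_Bv .
 \label{eq:identity}
\end{align}
Suppose $\rho\le1/2$.
The first equation gives $|v|\le2\rho$ and $|v-\bar g_A|\le2\rho^2$, so the second becomes $\bar l_B(w_T)=\bar l_B(w_0)-G_B+O(\rho^3)$.
Dividing by $\bar\mu_B=1+\bar z_B$ and using $\bar l_B(w_0)=l_0(1+\bar z_B)-\bar h_B$, we obtain
\begin{align}
 C_B=1-\frac{\bar l_B(w_0)-G_B}{1+\bar z_B}+O(\rho^3)
 =C_0+\bar h_B-\bar h_B\bar z_B+G_B+O(\rho^3),
 \label{eq:local}
\end{align}
with absolute implied constants.
In particular, there is an absolute constant $\delta\in(0,1/2]$ such that $C_B\ge-1$ whenever $\rho\le\delta$.
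Setting $r=\rho^2\min(1,\rho)$, we have for \emph{every} realization
\begin{align}
 \wt C_B-C_0=\bar h_B-\bar h_B\bar z_B+G_B+O(r),\qquad
 (\wt C_B-C_0)^2=\bar h_B^2+O(r).
 \label{eq:global}
\end{align}
Indeed, for $\rho\le\delta$ this follows from Eq.~(\ref{eq:local}).
For $\rho>\delta$, every term is $O(\rho^2)$ because $\wt C_B$ is bounded, and $\rho^2\le r/\delta$.

\medskip
Next, we show that $\E[r]=o(1/T)$.
For centered scalar sequences whose long-run covariance appears in (A1), Ces\`aro's lemma gives, over any $m$ consecutive times,
\begin{align}
 \E\Bigl[\sum_t a_t\sum_t b_t\Bigr]=\sum_{|k|<m}(m-|k|)\Cov(a_0,b_k)=m\,\Gamma(a,b)+o(m).
 \label{eq:cesaro}
\end{align}
We use one textbook fact~\cite[Theorems 3.5 and 3.6]{billingsley}: if $X_m$ and $X$ are nonnegative and integrable and $X_m\to X$ in distribution, then $\E[X_m]\to\E[X]$ if and only if $(X_m)$ is uniformly integrable.

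Let $S_m$ be the centered sum over $1\le t\le m$ of any component of a sequence in (A2).
By the CLT, Eq.~(\ref{eq:cesaro}), and this fact, $S_m^2/m$ is uniformly integrable.
The property passes to finite linear combinations by the Cauchy--Schwarz inequality.
It therefore holds for every component in Eq.~(\ref{eq:centered}), because
\begin{align}
 g_t=-\tfrac12\nabla l_t(w_0),\qquad x_tx_t^\top w=\tfrac12\nabla l_t(w)-\tfrac12\nabla l_t(0)\quad\text{for all } w.
\end{align}
The two block averages are $S_T/T$ and $(S_{T+T'}-S_T)/T'$, so $T\rho^2$ is uniformly integrable by (A3).
Hence $\rho=O_p(T^{-1/2})$.
Moreover, $Tr\le T\rho^2$ is uniformly integrable and tends to $0$ in probability, which proves $\E[r]=o(1/T)$.
Equation~(\ref{eq:local}) now holds with remainder $O_p(T^{-3/2})$, and
$\Prob(C_B<-1)\le\Prob(\rho>\delta)\le\E[r]/\delta^3=o(1/T)$.

\medskip
Finally, we take expectations in Eq.~(\ref{eq:global}).
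We have $\E[\bar h_B]=0$, and Eq.~(\ref{eq:cesaro}) gives, up to $o(1/T)$,
\begin{align}
 \E[\bar h_B^2]=\frac{\sigma^2}{n},\qquad
 \E[\bar h_B\bar z_B]=-\frac{\beta}{n},\qquad
 \E[|\bar g_A|^2]=\frac{\kappa}{T},\qquad
 \E[\bar g_A\cdot\bar g_{A'}]=0 .
\end{align}
For the last relation, apply Eq.~(\ref{eq:cesaro}) to $A\cup A'$, $A$, and $A'$, and subtract:
\[
 2TT'\,\E[\bar g_A\cdot\bar g_{A'}]=(T+T')\kappa-T\kappa-T'\kappa+o(T)=o(T).
\]
Thus, up to $o(1/T)$, $\wt C_B$ has mean $C_0+\beta/n\pm\kappa/T$, with $+$ for $A$ and $-$ for $A'$.
Its variance is $\sigma^2/n+o(1/T)$, since the squared bias is $O(T^{-2})$.

The second moments of $C_{A'}$ and $\wt C_{A'}$ differ by exactly $\E[C_{A'}^2\mathbf{1}\{C_{A'}<-1\}]$, and their means differ by at most this amount.
So their means and variances both agree to $o(1/T)$ if and only if this amount is $o(1/T)$.
We have proved the following theorem, in which Eq.~(\ref{eq:prob2}) comes from Eq.~(\ref{eq:prob1}) by $(1+z)^{-1}=1-z+z^2+O(z^3)$.

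\begin{theorem}
Assume {\rm(A1)--(A3)}.
\begin{itemize}
\item[\rm(i)] For $B=A$ and $B=A'$, with $\zeta_B=\bar\mu_B-\mu_0$,
\begin{align}
 C_B&=1-\frac{\bar l_B(w_0)-G_B}{\bar\mu_B}+O_p(T^{-3/2})
 \label{eq:prob1}\\
 &=1-\frac1{\mu_0}\left[\bar l_B(w_0)\left(1-\frac{\zeta_B}{\mu_0}+\frac{\zeta_B^2}{\mu_0^2}\right)-G_B\right]+O_p(T^{-3/2}).
 \label{eq:prob2}
\end{align}
\item[\rm(ii)] The training IPC satisfies
\begin{align}
 \E[C_A]=C_0+\frac{\beta+\kappa}{T}+o\left(\frac1T\right),\qquad
 \V[C_A]=\frac{\sigma^2}{T}+o\left(\frac1T\right).
 \label{eq:train}
\end{align}
\item[\rm(iii)] The test IPC satisfies $\Prob(\wt C_{A'}\ne C_{A'})=o(1/T)$ and
\begin{align}
 \E[\wt C_{A'}]=C_0+\frac{\beta}{T'}-\frac{\kappa}{T}+o\left(\frac1T\right),\qquad
 \V[\wt C_{A'}]=\frac{\sigma^2}{T'}+o\left(\frac1T\right).
 \label{eq:test}
\end{align}
These two formulas both hold with $C_{A'}$ in place of $\wt C_{A'}$ if and only if
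\begin{align}
 \E\bigl[C_{A'}^2\,\mathbf{1}\{C_{A'}<-1\}\bigr]=o\left(\frac1T\right).
 \label{eq:tail}
\end{align}
\end{itemize}
\end{theorem}

\subsection{Remarks on the proof}
First, we compare the theorem with Ref.~\cite{saito}.
Part (i) gives its expansions in probability, with $O_p(T^{-3/2})$ in place of $o_p(1/T)$.
The cross term $\xi_A\cdot\xi_{A'}$ is printed there with the opposite sign.
Equation~(\ref{eq:identity}) fixes the sign, which does not affect the moment formulas.
Parts (ii) and (iii) give its four moment formulas with the same coefficients.
The two test formulas are asserted there without Eq.~(\ref{eq:tail}), and Section 4.2 shows that the condition cannot be dropped.
The law of large numbers for $x_tx_t^\top$, assumed separately there, follows from $\rho=O_p(T^{-1/2})$.

Secondly, Ref.~\cite{saito} writes the condition on the lengths as $T'=O(T)$ and later describes them as comparable, which is our reading in (A3).
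Some lower bound on $T'$ is necessary, since for fixed $T'$ the test IPC need not converge to $C_0$.
For strictly stationary data, the test averages have the same law as averages over $\{1,\dots,T'\}$, so $\min(T,T')\rho^2$ is uniformly integrable.
The same proof then covers arbitrary $T,T'\to\infty$, with $\min(T,T')$ in place of $T$ in the test remainders.

Thirdly, the proof identifies $\sigma^2$ as the long-run variance of $h_t$.
If $C_0=0$, then $w_0=0$ and $h_t=0$, which recovers Saito's observation that the $1/T$ term of the variance disappears.
He left the converse open, and it is false.
For $0<\theta<1$, let the $U_t$ be independent with $\Prob(U_t=\pm1)=(1\pm\theta)/2$, and take $x_t=(U_{t-1},1)^\top$ and $\hat y_t=1/(1+\theta U_t)$.
The best readout outputs $\E[\hat y_t]=1$, so $e_t=-\theta U_t\hat y_t$ and $l_t(w_0)=\theta^2\mu_t$.
Hence $\sigma^2=0$, while $C_0=1-\theta^2$ can be any number in $(0,1)$.

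\section{Examples}
The following two models concern only the tail condition~(\ref{eq:tail}) and are not used in the proof of the theorem.
In both, the $U_t$ are independent and uniform on $(-1,1)$.

\subsection{A simple model}
The solvable model of Ref.~\cite{saito} has one node and no bias:
\begin{align}
 x_t=\tfrac12x_{t-1}+U_t=\sum_{s\ge0}2^{-s}U_{t-s},\qquad \hat y_t=1+x_t .
\end{align}
Its covariances decay geometrically.
Up to bounded terms, the centered sums of $x_t$ and $x_t^2$ are the sums of $2U_t$ and $\frac43(x_{t-1}U_t+U_t^2-\frac13)$.
Thus (A2) follows from the CLT for square-integrable stationary ergodic martingale differences~\cite{billingsley61}.

We check Eq.~(\ref{eq:tail}).
Let $q=T^{-1}\sum_{t\in A}x_t^2$.
Since $w_T-1=\bar x_A/q$, $\bar x_A^2\le q$, and $|x_t|\le2$,
\begin{align}
 0\le1-C_{A'}\le\frac{2+8/q}{\bar\mu_{A'}} .
\end{align}
Any $n$ consecutive values of $x_t$, or of $\hat y_t$, have a joint density at most $2^{-n}$.
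The volume of a ball of radius $\sqrt{n\varepsilon}$ in $\mathbb{R}^n$ is at most $(2\pi e\varepsilon)^{n/2}$, so their mean square is below $\varepsilon$ with probability at most $(5\varepsilon)^{n/2}$.
Therefore $\E[q^{-8}]$ and $\E[\bar\mu_{A'}^{-8}]$ are uniformly bounded for $T,T'\ge18$, and so is $\E[C_{A'}^4]$.

McDiarmid's inequality~\cite{mcdiarmid} states that $\Prob(|F-\E[F]|>s)\le2\exp(-2s^2/\sum_ic_i^2)$ if $F$ is a function of independent variables and changing the $i$th one changes $F$ by at most $c_i$.
Each average in $\rho$ is such a function of $x_0,U_1,\dots,U_{T+T'}$ with $c_i=O(1/T)$.
Hence $\Prob(\rho>\delta)$ is exponentially small in $T$.
The left side of Eq.~(\ref{eq:tail}) is at most $(\E[C_{A'}^4]\,\Prob(\rho>\delta))^{1/2}$, so the condition holds.
All four moment formulas are thus valid in this model without truncation.

\subsection{A model with infinite mean test error}
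Too much probability near zero can make the moments of an inverse Gram matrix infinite~\cite{mourtada,sarkar}.
We use this known mechanism with one hidden node and a bias:
\begin{align}
 \hat y_t=\operatorname{sgn}U_t,\qquad s_t=\hat y_t\exp(-1/|U_t|),\qquad x_t=(s_t,1)^\top .
\end{align}
The data are bounded, independent, and identically distributed, and $J=\operatorname{diag}(\E[s_t^2],1)$ is invertible.
For comparable lengths, all assumptions of Ref.~\cite{saito} therefore hold.

Fix $T\ge2$ and $0<\varepsilon<1$.
With probability $(\varepsilon/2)^T$, we have $U_1\in(-\varepsilon,0)$ and $U_2,\dots,U_T\in(0,\varepsilon)$.
On this event $M=\max_{t\in A}|s_t|\le\exp(-1/\varepsilon)$, and the fitted coefficient of $s_t$ is
\begin{align}
 \frac{\sum_{1\le i<j\le T}(s_i-s_j)(\hat y_i-\hat y_j)}{\sum_{1\le i<j\le T}(s_i-s_j)^2}
 \ge\frac{2M}{2T^2M^2}\ge\frac{\exp(1/\varepsilon)}{T^2}.
\end{align}
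Here every term of the numerator is nonnegative, and pairing an index that attains $M$ with one of the opposite sign gives at least $2M$.
Hence $\E[|w_T|^2]\ge(\varepsilon/2)^T\exp(2/\varepsilon)/T^4$, and letting $\varepsilon\to0$ gives $\E[|w_T|^2]=\infty$.
The test data are independent of $w_T$ and $\bar\mu_{A'}=1$, so
\begin{align}
 \E[C_{A'}]=1-l_0-\E\bigl[|J^{1/2}(w_T-w_0)|^2\bigr]=-\infty\qquad\text{for all } T\ge2,\ T'\ge1 .
\end{align}

\section{Summary}
The training and the test IPC share the expansion~(\ref{eq:local}), and the opposite signs of their trace terms come from the single covariance $\E[\bar g_A\cdot\bar g_B]$.
Under (A1)--(A3), uniform integrability makes the remainder negligible in expectation for the training IPC and for the truncated test IPC.
This proves Saito's expansions in probability and his formulas for the training mean and variance.
His two test formulas hold after truncation, and they hold together without truncation exactly when Eq.~(\ref{eq:tail}) is satisfied.

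\begin{thebibliography}{99}
\bibitem{jaeger} H. Jaeger, H. Haas, Harnessing nonlinearity: Predicting chaotic systems and saving energy in wireless communication, Science 304 (2004) 78--80.
\bibitem{tanaka} G. Tanaka et al., Recent advances in physical reservoir computing: A review, Neural Networks 115 (2019) 100--123.
\bibitem{dambre} J. Dambre, D. Verstraeten, B. Schrauwen, S. Massar, Information processing capacity of dynamical systems, Scientific Reports 2 (2012) 514.
\bibitem{kubota} T. Kubota, H. Takahashi, K. Nakajima, Unifying framework for information processing in stochastically driven dynamical systems, Physical Review Research 3 (2021) 043135.
\bibitem{saito} Y. Saito, Asymptotic evaluation of the information processing capacity in reservoir computing, arXiv:2502.15769 (2025).
\bibitem{ramachandran} R. Uma Ramachandran, S. Massar, Information processing capacity of stationary physical systems: Theory, data-efficient estimation methods, and photonic demonstration, arXiv:2605.19152 (2026).
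\bibitem{kotoku} S. Kotoku, R. Mart\'inez-Pe\~na, T. Mihana, F. K\"oster, J. Nokkala, L. Jaurigue, R. Horisaki, A. R\"ohm, Reconstructing the information processing capacity of physical systems from noisy observations, arXiv:2609.11268 (2026).
\bibitem{dedecker} J. Dedecker, O. Guedj, M.-L. Taupin, Asymptotic confidence interval for $R^2$ in multiple linear regression, arXiv:2401.12598 (2024).
\bibitem{cochran} W. G. Cochran, Sampling Techniques, 3rd ed., Wiley, 1977.
\bibitem{cramer} H. Cram\'er, Mathematical Methods of Statistics, Princeton University Press, 1946.
\bibitem{takeuchi} K. Takeuchi, Distribution of informational statistics and a criterion of model fitting (in Japanese), Suri Kagaku 153 (1976) 12--18.
\bibitem{billingsley} P. Billingsley, Convergence of Probability Measures, 2nd ed., Wiley, 1999.
\bibitem{billingsley61} P. Billingsley, The Lindeberg--L\'evy theorem for martingales, Proceedings of the American Mathematical Society 12 (1961) 788--792.
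\bibitem{mcdiarmid} C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148--188.
\bibitem{mourtada} J. Mourtada, Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices, Annals of Statistics 50 (2022) 2157--2178.
\bibitem{sarkar} P. Sarkar, K. Khare, S. Srivastava, Moment bounds for condition numbers and singular values of high-dimensional Gaussian random matrices: Applications and limitations, arXiv:2602.21487 (2026).
\end{thebibliography}

\end{document}
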